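# The Read-Out Cost of Tunable Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many shots are needed to learn an arbitrary Boolean function exactly from the read-out qubit of a tunable quantum neural network. Each shot starts from a fixed, known superposition $\sum_x a_x|x\rangle$, applies the network and the oracle once, and measures the read-out qubit only. The network may be retuned freely between shots. Let $H=\sum_x|a_x|^{-2}$, and let $\Lambda$ be the entropy of the distribution $|a_x|^{-2}/H$. For every superposition with nonzero amplitudes, the optimal number of shots for success probability $2/3$ is $\Theta(H(1+\Lambda))$. When $\Lambda\to\infty$, there is a sharp threshold at $\frac12H\Lambda$. On $N=2^n$ inputs, the uniform superposition is asymptotically the best and requires $(\frac12+o(1))N^2\ln N$ shots. For the pair of superpositions of Pham Ngoc and Wiklicky, who allow $O(2^N)$ shots per update, the optimal total is $\Theta(2^{N/2})$.

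## 1 Introduction

A quantum neural network is trained from measurement outcomes, and each outcome costs a run of the circuit. The number of runs, or shots, can therefore matter far more than the number of parameter updates.

The tunable networks of Pham Ngoc and Wiklicky [1] show this clearly. These circuits of multi-controlled $\mathbf X$ gates express every Boolean function of $n$ variables. They can be trained in at most $n+1$ updates if the misclassified inputs are known at each update. To find those inputs, [1] measures a single read-out qubit, using two superpositions whose squared amplitudes are proportional to powers of two. The estimated cost is $O(2^{2^n})$ shots per update. The authors identify this step as their bottleneck and suggest changing the superposition. Their later work with Tuckey [2] instead uses amplitude amplification and measures the input register.

Here we find the optimal cost of the original read-out scheme for every fixed superposition, over all adaptive learning algorithms. The best superposition needs $(\frac{\ln2}{2}+o(1))\,n4^n$ shots. Splitting the uniform superposition by Hamming weight, along the lines suggested in [1], saves at most a factor $(1+o(1))\sqrt{\pi n}$ more. Reaching such costs requires many updates: with $O(n)$ batches of shots the cost stays doubly exponential.

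The problem is a form of coin weighing [3] in which each weighing is replaced by one random bit with the corresponding mean. With binary weights it is the Noisy PMax problem, studied experimentally in [4]. The closest theory we know concerns distribution estimation from few bits per sample. Barnes, Han and Özgür [5] bound the total Fisher information in a short message. Chen, Kairouz and Özgür [6] obtain distribution-dependent rates by a rough estimate followed by a refinement. Our division of a shot among classes of inputs, and the stages of our algorithm, are analogous to these two ideas.

However, no lower bound valid for all one-bit messages can give our result, because general one-bit messages allow learning in $O(H)$ shots. The factor $1+\Lambda$ comes from the architecture. The difficulty in proving it is that the read-out noise vanishes as the network approaches the target.

## 2 Learning from the Read-Out Qubit

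Let $X$ be a set of $N\ge2$ inputs, usually $\{0,1\}^n$. Fix $|\Psi\rangle=\sum_{x\in X}a_x|x\rangle|0\rangle$ with *weights* $w_x=|a_x|^2>0$, and write $w(U)=\sum_{x\in U}w_x$. A tunable network can express any Boolean function $h$ [1], so we identify the network with $h$. Applying it and then the oracle for the target $f$ gives $\sum_xa_x|x\rangle|h(x)\oplus f(x)\rangle$. A *shot* measures the last qubit and returns a bit $Y$ with
$$
\Pr(Y=1)=p(h):=w(\{x:h(x)\ne f(x)\}).
$$
Equivalently, a hidden input is drawn from $w$, and $Y$ reports whether $h$ errs on it.

A *learner* knows $w$, chooses each network using private randomness and the earlier outcomes, and finally outputs a function. It succeeds if this function equals $f$ on $X$. Let $S_\delta(w)$ be the least number of shots with which some learner succeeds with probability at least $1-\delta$ on every target. Define
$$
H=\sum_x\frac1{w_x},\qquad \nu_x=\frac1{Hw_x},\qquad \Lambda=\sum_x\nu_x\ln\frac1{\nu_x}.
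$$

**Theorem 2.1.** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $C$ such that, for every $X$ and $w$:*

1. *$S_\delta(w)\le(\frac12+\varepsilon)H\Lambda+CH$.*
2. *If $\Lambda\ge C$, every learner using at most $(\frac12-\varepsilon)H\Lambda$ shots succeeds with probability at most $\delta$ on a uniformly random target.*

The two parts are proved in Sections 3 and 4. Bounded $\Lambda$ is covered by the following observation.

**Lemma 2.1.** *For every $x$, we have $S_{1/3}(w)\ge1/(3w_x)$.*

*Proof.* Take two targets differing only at $x$, and couple the runs by using the same hidden inputs. With $S$ shots, the runs differ with probability at most $Sw_x$. Success with probability $2/3$ on both targets forces $Sw_x\ge1/3$. ∎

**Corollary 2.1.** *We have $S_{1/3}(w)=\Theta(H(1+\Lambda))$, with absolute constants. For fixed $\delta\in(0,1)$ and $\Lambda\to\infty$, we have $S_\delta(w)=(\frac12+o(1))H\Lambda$.*

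*Proof.* Only the lower bound for bounded $\Lambda$ is missing from Theorem 2.1. Since $\max_x\nu_x\ge e^{-\Lambda}$, Lemma 2.1 gives $S_{1/3}(w)\ge He^{-\Lambda}/3$. ∎

**Example 2.1.** Uniform weights have $H=N^2$ and $\Lambda=\ln N$. The states $|\Psi_\downarrow\rangle$ and $|\Psi_\uparrow\rangle$ of [1] assign the weights $2^j/(2^N-1)$, $0\le j<N$, to the inputs in opposite orders. Each has $H=\Theta(2^N)$ and $\Lambda=O(1)$, so either state alone requires $\Theta(2^N)$ shots.

**Example 2.2.** Suppose a shot could instead report any chosen predicate of the hidden input and its label. For each $x$ in turn, alternate between testing for $(x,0)$ and for $(x,1)$ until a test succeeds. This learns $f$ in at most $2H$ shots on average, so the factor $1+\Lambda$ disappears.

## 3 Learning Algorithm

### 3.1 Probing a Network

The basic step correlates the outcomes with random perturbations of a current guess $g$. The procedure $\mathrm{Probe}(g,U,q,s)$ takes $s$ shots. Shot $t$ uses the network $g\oplus\xi_t$, where the bits $\xi_t(x)$ are independent Bernoulli$(q)$ for $x\in U$ and zero elsewhere. For $x\in U$ it returns
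$$
Z_x=\frac1{sq(1-q)w_x}\sum_{t=1}^s(\xi_t(x)-q)Y_t .
$$
Put $\sigma_x=1$ if $g(x)=f(x)$, and $\sigma_x=-1$ otherwise.

**Lemma 3.1.** *If $V\ge p(g)+qw(U)+3w_x$ and $0<d\le2$, then*
$$
\Pr(\sigma_xZ_x\le1-d)\le\exp\left(-\frac{d^2sq(1-q)w_x^2}{2V}\right).
$$

*Proof.* See Appendix A. ∎

### 3.2 The Three Passes

Fix $\varepsilon\le1/10$ and a large constant $B\ge\varepsilon^{-4}$. Put $r=1+\varepsilon$. For $i\ge0$ define
$$
\theta_i=r^i/H,\qquad C_i=\{x:\theta_i\le w_x<\theta_{i+1}\},\qquad U_i=C_0\cup\dots\cup C_i,
$$
$$
\mu_i=w(U_i),\qquad L_i=i\ln r+B,\qquad \phi_i=\varepsilon^3\mu_i+w(\{x:w_x<\varepsilon^3\theta_i\})+4\theta_i .
$$
The classes $C_i$ cover $X$ because $Hw_x\ge1$.

We learn the classes from the heaviest to the lightest. For each class, a first pass reduces the noise from all inputs not yet learned. A second pass decides most of the class, and a third retests the rest. Postponing doubtful decisions to improve the error exponent is the idea of decision feedback [7].

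**Algorithm 1.** Start from any $g$. For each $i$ with $C_i\neq\varnothing$, in decreasing order:

1. Run $\mathrm{Probe}(g,U_i,\frac12,\lceil\sqrt{L_i}\,\mu_i/\theta_i^2\rceil)$. Flip $g$ wherever $Z_x<0$.
2. Run $\mathrm{Probe}(g,C_i,\varepsilon,s_i)$, where
$$
s_i=\left\lceil\frac{2(\varepsilon w(C_i)+\phi_i)L_i}{(2-\varepsilon)^2\varepsilon(1-\varepsilon)\theta_i^2}\right\rceil .
$$
Flip $g$ wherever $Z_x\le-(1-\varepsilon)$. Let $R_i=\{x\in C_i:|Z_x|<1-\varepsilon\}$.
3. Run $\mathrm{Probe}(g,R_i,\frac12,\lceil16\phi_iL_i/\theta_i^2\rceil)$. Flip $g$ wherever $Z_x<0$.

Output $g$.

### 3.3 Proof of Correctness and Cost

*Proof of Theorem 2.1(1).* Suppose that $g=f$ outside $U_i$ when stage $i$ begins. We bound the failure probability of each pass, assuming that nothing has failed earlier.

In the first pass, apply Lemma 3.1 with $V=5\mu_i$ and $d=1$. Each $x\in U_i$ with $w_x\ge\varepsilon^3\theta_i$ is wrong afterwards with probability at most $e^{-\varepsilon^6\sqrt{L_i}/40}$. By Markov's inequality, the new guess satisfies $p(g)\le\phi_i-4\theta_i$, except with probability $\varepsilon^{-3}e^{-\varepsilon^6\sqrt{L_i}/40}$.

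In the second pass we may then take $V=\varepsilon w(C_i)+\phi_i$. With $d=2-\varepsilon$, each input is decided wrongly with probability at most $e^{-L_i}$. With $d=\varepsilon$, it belongs to $R_i$ with probability at most $e^{-\varepsilon^2L_i/4}$. Hence $w(R_i)\le\varepsilon^3\mu_i$, except with probability $\varepsilon^{-3}e^{-\varepsilon^2L_i/4}$.

Correct decisions do not increase $p(g)$, so in the third pass we may take $V=2\phi_i$ and $d=1$. Each remaining input is decided wrongly with probability at most $e^{-L_i}$. If no failure occurs, $g$ is now also correct on $C_i$.

Since $\sum_i|C_i|e^{-L_i}\le re^{-B}\sum_x\nu_x$, the total failure probability is at most
$$
2re^{-B}+\varepsilon^{-3}\sum_{i\ge0}\left(e^{-\varepsilon^6\sqrt{L_i}/40}+e^{-\varepsilon^2L_i/4}\right).
$$
This is below $\delta$ for a large enough $B=B(\varepsilon,\delta)$.

We now count the shots. Put
$$
W=\sum_j\sum_{x\in C_j}\frac{L_j}{w_x}\le H(\Lambda+B).
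$$
The terms containing $w(C_i)$ in the second passes contribute $(\frac12+O(\varepsilon))W$. Since $\sqrt{L_i}\le\varepsilon^2L_i$, all other terms, including rounding, contribute $O(\varepsilon^{-1})\sum_i\phi_iL_i/\theta_i^2$.

For $x\in C_j$ and $i\ge j$ we have $L_i\le r^{i-j}L_j$, and therefore
$$
\frac{w_xL_i}{\theta_i^2}\le r^{2+j-i}\,\frac{L_j}{w_x}.
$$
The sum over $i\ge j$ is $O(\varepsilon^{-1})L_j/w_x$. The indices with $w_x<\varepsilon^3\theta_i$ satisfy $r^{j-i}<\varepsilon^3$, so the sum over those is $O(\varepsilon^2)L_j/w_x$. Finally, $\sum_iL_i/\theta_i=O_{\varepsilon,\delta}(H)$. These three bounds treat the three terms of $\phi_i$ and give
$$
\sum_i\phi_iL_i/\theta_i^2=O(\varepsilon^2)W+O_{\varepsilon,\delta}(H).
$$
The total is at most $(\frac12+O(\varepsilon))H\Lambda+O_{\varepsilon,\delta}(H)$. Rescaling $\varepsilon$ finishes the proof. ∎

## 4 The Lower Bound

With uniform weights, a candidate for $f$ can be checked in $O(N)$ shots, because the correct network never returns $1$. Comparing $f$ directly with nearby targets therefore does not reveal the true cost. We compare it instead with nearby targets that are *rescaled*, slightly out of the Boolean cube, to have almost the same correlation with $f$ as $f$ itself. Counting the errors of a good network does little to separate these from $f$.

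In this section the target is uniformly random and functions take values in $\{\pm1\}$. By fixing its coins and padding, we may assume that the learner is deterministic and takes exactly $S$ shots, with networks $h_1,\dots,h_S$.

### 4.1 Sharing a Shot

Let $G\subseteq X$ be nonempty and put $\mu=w(G)$. For a network $h$, let $b$ be the weight of its errors in $G$, and let $p=p(h)$. Define
$$
v=\frac{b(\mu-b)}\mu,\qquad \alpha_G(h)=\frac v{p(1-p)},\qquad A_G=\sum_{t=1}^S\alpha_G(h_t),\qquad H_G=\sum_{x\in G}\frac1{w_x},
$$
with $\alpha_G(h)=0$ if $v=0$. We regard $A_G$ as the number of shots spent on $G$.

**Lemma 4.1.** *For disjoint sets $G_j$ we have $\sum_j\alpha_{G_j}(h)\le1$, and hence $\sum_jA_{G_j}\le S$.*

*Proof.* Given that the hidden input lies in $G$, the variance of $Y$ is $v/\mu$. The overall variance of $Y$ is $p(1-p)$. Apply the law of total variance. ∎

### 4.2 One Class of Inputs

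**Theorem 4.1.** *For $0<\varepsilon<1/10$ and $\beta>0$ there is an $m_0$ with the following property. Suppose $G$ consists of $m\ge m_0$ inputs with weights in $[\theta,2\theta]$, and $\theta S\le\exp(m^\varepsilon)$. Then*
$$
\Pr\left(\text{the output equals }f\text{ on }G,\ \text{ and }\ A_G\le(\tfrac12-2\varepsilon)H_G\ln m\right)\le\beta .
$$

We first construct a reference distribution on transcripts $(Y_1,\dots,Y_S)$. Fix the values of $f$ outside $G$. Asymptotic notation refers to $m\to\infty$ and is uniform in everything except $\varepsilon$. Put
$$
\lambda=\theta m^{2\varepsilon-1},\qquad \rho_x=\frac\lambda{w_x}\le m^{2\varepsilon-1},\qquad M=\sum_{x\in G}\rho_x=\lambda H_G\ge\frac{m^{2\varepsilon}}2 .
$$
Let $K$ be the set of multiples of $m^{-2}$ in $[0,2]$. For $u\in\{\pm1\}^G$, $\kappa\in K$ and a network $h$, let $\hat b$ be the point of $[\theta,\mu-\theta]$ nearest to
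$$
\tilde b=\frac\mu2-\frac\kappa2\sum_{x\in G}\frac{w_xh(x)u_x}{1-2\rho_x},
$$
and set $\hat p=(p-b)+\hat b$. Here $p-b$ is the error weight outside $G$. Thus $\hat p\in[\theta,1-\theta]$, and $\hat p$ does not depend on $f|_G$.

Let $Q_{u,\kappa}$ be the law of the transcript when each shot returns $1$ with probability $\hat p$. Let $Q$ be the uniform average of these $2^m|K|$ laws, and let $P_f$ be the true law.

Given $f$, draw $u$ by negating each $f(x)$, $x\in G$, independently with probability $\rho_x$. Write $\mathbb E_u$ for the expectation over this draw. Call $h$ *close to $f$* if it agrees with $f$, or with $-f$, on all but at most $m^\varepsilon$ inputs of $G$.

**Lemma 4.2.** *For each $f$ there is a choice of $\kappa(u)\in K$, independent of $h$, such that the following holds. Let $Y$ be Bernoulli$(p)$, and put $\ell=\ln(p/\hat p)$ if $Y=1$ and $\ell=\ln((1-p)/(1-\hat p))$ if $Y=0$. If $h$ is not close to $f$, then*
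$$
\mathbb E_u\mathbb E_Y\ell\le(2+o(1))\lambda\alpha_G(h),\qquad \mathbb E_u\mathbb E_Y\ell^2\le(4+o(1))\lambda\alpha_G(h).
$$
*For every $h$, both expectations are at most $8m^2\theta$.*

*Proof.* See Appendix A. ∎

Bounding information by comparison with a mixture is a classical method; see Yang and Barron [8]. We apply it to individual transcripts and gain the entropy of $u$.

*Proof of Theorem 4.1.* Put $A^*=(\frac12-2\varepsilon)H_G\ln m$, and fix $f$ for the moment. Let $T$ be the largest $t\le S$ such that

- $\alpha_G(h_1)+\dots+\alpha_G(h_t)\le A^*$, and
- at most $1/(m^2\theta)$ of $h_1,\dots,h_t$ are close to $f$.

The event $T\ge t$ is determined by $Y_1,\dots,Y_{t-1}$. Let $\tau=(Y_1,\dots,Y_T)$ be the stopped transcript.

Let $\bar\ell_t$ be the value of $\ell$ for shot $t$, averaged over $u$ with the transcript held fixed. By Lemma 4.2, the conditional means of the $\bar\ell_t$ under $P_f$, for $t\le T$, sum to at most
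$$
(2+o(1))\lambda A^*+8=(1-4\varepsilon+o(1))M\ln m .
$$
By the same lemma and Jensen's inequality, their conditional variances sum to $O(M\ln m)$. Chebyshev's inequality for the stopped martingale shows that, with $P_f$-probability $1-o(1)$,
$$
\sum_{t\le T}\bar\ell_t\le(1-3\varepsilon)M\ln m. \tag{1}
$$

Keeping one value of $\kappa$ for each $u$ gives
$$
Q(\tau)\ge\frac1{2^m|K|}\,\mathbb E_u\frac{Q_{u,\kappa(u)}(\tau)}{\Pr(u)} .
$$
The entropy of $u$ is at least $\sum_x\rho_x\ln(1/\rho_x)\ge(1-2\varepsilon)M\ln m$. Jensen's inequality therefore yields
$$
\ln Q(\tau)\ge-\ln(2^m|K|)+(1-2\varepsilon)M\ln m+\ln P_f(\tau)-\sum_{t\le T}\bar\ell_t .
$$
So whenever (1) holds,
$$
P_f(\tau)\le2^m|K|\,m^{-\varepsilon M}\,Q(\tau). \tag{2}
$$

Say that a full transcript *points to $f$* if its output equals $f$ on $G$, or if more than $1/(m^2\theta)$ of its $S$ networks are close to $f$. A network is close to at most $2(m+1)^{m^\varepsilon}$ choices of $f|_G$. Each transcript therefore points to at most
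$$
1+2m^2\theta S(m+1)^{m^\varepsilon}=\exp(O(m^\varepsilon\ln m))
$$
choices of $f|_G$.

On the event in the theorem, every completion of $\tau$ points to $f$. Indeed, if $T=S$, the output is correct on $G$. If $T<S$, the second condition defining $T$ must fail at time $T+1$, and $h_1,\dots,h_{T+1}$ are determined by $\tau$.

For fixed $f$, no stopped transcript is a proper prefix of another. Summing (2), the event has $P_f$-probability at most
$$
o(1)+2^m|K|\,m^{-\varepsilon M}\,Q(\text{the transcript points to }f).
$$
Averaging over the $2^m$ choices of $f|_G$ gives
$$
o(1)+|K|\,m^{-\varepsilon M}\exp(O(m^\varepsilon\ln m)).
$$
This tends to zero because $M\ge m^{2\varepsilon}/2$ and $|K|=2m^2+1$. ∎

### 4.3 Adding Up the Classes

**Corollary 4.1.** *Let $0<\varepsilon<1/10$ and $\delta>0$. Let $G_j$ be disjoint sets of sizes $m_j$, each satisfying the hypotheses of Theorem 4.1 with $\beta=\varepsilon\delta$. If*
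$$
S\le(\tfrac12-3\varepsilon)\Gamma,\qquad\text{where }\ \Gamma=\sum_jH_{G_j}\ln m_j>0,
$$
*then the learner succeeds with probability at most $\delta$.*

*Proof.* Call $j$ cheap if $A_{G_j}\le(\frac12-2\varepsilon)H_{G_j}\ln m_j$. The cheap indices always contribute more than $\varepsilon\Gamma$ to $\Gamma$. Otherwise Lemma 4.1 would give $S\ge(\frac12-2\varepsilon)(1-\varepsilon)\Gamma>(\frac12-3\varepsilon)\Gamma$. By Theorem 4.1, their contribution times the indicator of success has expectation at most $\varepsilon\delta\Gamma$. The claim follows. ∎

*Proof of Theorem 2.1(2).* Let $\varepsilon<1/10$ and $S\le(\frac12-5\varepsilon)H\Lambda$. Consider the nonempty sets $G_i=\{x:2^i\le Hw_x<2^{i+1}\}$, $i\ge0$, and put $m_i=|G_i|$.

Let $I$ be the index of the set containing an input drawn from $\nu$. Since $I\ln2\le\ln(1/\nu_x)$, we have $\mathbb EI\le2\Lambda$. The geometric distribution maximises entropy for a given mean, so the entropy of $I$ is at most $1+\ln(1+2\Lambda)$. For large $\Lambda$ this is at most $\varepsilon\Lambda$, and the chain rule gives
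$$
\sum_i\nu(G_i)\ln m_i\ge(1-\varepsilon)\Lambda .
$$
Discard the sets with $\ln m_i<\varepsilon(i+\Lambda)$, which contribute at most $3\varepsilon\Lambda$. Since $H_{G_i}=H\nu(G_i)$, the remaining sets have $\Gamma\ge(1-4\varepsilon)H\Lambda$. In particular, $S\le(\frac12-3\varepsilon)\Gamma$.

For large $\Lambda$, each remaining set has $m_i\ge e^{\varepsilon\Lambda}\ge m_0$. With $\theta=2^i/H$, it also satisfies
$$
\theta S\le2^i\Lambda\le e^{i+\Lambda}\le m_i^{1/\varepsilon}\le\exp(m_i^\varepsilon).
$$
Corollary 4.1 applies. Rescaling $\varepsilon$ finishes the proof. ∎

## 5 Choosing the Superposition

From now on $X=\{0,1\}^n$ and $N=2^n$. The required success probability is $2/3$.

### 5.1 The Best Single State

**Theorem 5.1.** *We have $\min_wS_{1/3}(w)=(\frac12+o(1))N^2\ln N$, and the uniform superposition attains this bound.*

*Proof.* The upper bound follows from Theorem 2.1 and Example 2.1.

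If some weight is below $N^{-3}$, the lower bound follows from Lemma 2.1. Otherwise the weights fall into $O(\ln N)$ dyadic classes. Keep those with at least $N/(\ln N)^2$ elements. They contain $(1-o(1))N$ inputs of total weight at most $1$, so Cauchy–Schwarz gives $\Gamma\ge(1-o(1))N^2\ln N$. For $S\le N^2\ln N$, each kept class satisfies $\theta S\le N^3\le\exp(m^\varepsilon)$ once $N$ is large. Apply Corollary 4.1 with $\delta=1/2$ and arbitrarily small $\varepsilon$. ∎

### 5.2 The Two Binary States

**Theorem 5.2.** *If each shot may use either $|\Psi_\downarrow\rangle$ or $|\Psi_\uparrow\rangle$, the optimal number of shots is $\Theta(2^{N/2})$.*

*Proof.* An input of middle rank has weight $O(2^{-N/2})$ in both states. The coupling of Lemma 2.1 then gives the lower bound.

For the upper bound, use each state to learn its own $N/2$ heaviest inputs, in decreasing order of weight. Let $x$ be the $j$-th heaviest, so $w_x\ge2^{-j}$. If the heavier inputs are correct, then $p(g)\le2w_x$. Run
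$$
\mathrm{Probe}\left(g,\{x\},\tfrac12,\lceil48(N/2-j+3)/w_x\rceil\right)
$$
and flip $g(x)$ if $Z_x<0$. By Lemma 3.1 with $V=6w_x$, this errs with probability at most $e^{-(N/2-j+3)}$. Over both states, the error probabilities sum to less than $1/3$ and the shots sum to $O(2^{N/2})$. ∎

### 5.3 One State for Each Hamming Weight

**Theorem 5.3.** *If each shot may use the uniform superposition on any one Hamming layer, at least $(\frac12-o(1))N^2\ln N/\sqrt{\pi n}$ shots are needed.*

*Proof.* Put $m_k=\binom nk$ and consider the layers with $|k-n/2|\le n^{2/3}$. For these layers,
$$
\sum_km_k^2\ln m_k=(1-o(1))\binom{2n}n\ln N=(1-o(1))\frac{N^2\ln N}{\sqrt{\pi n}} .
$$
Call layer $k$ cheap if it receives at most $(\frac12-\varepsilon)m_k^2\ln m_k$ shots. A learner for that layer alone can draw the rest of the target itself, simulate the other layers, and stop when this budget is exceeded. By Theorem 2.1(2), on a random target, the probability that the run succeeds and layer $k$ is cheap is $o(1)$, uniformly in $k$.

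By Markov's inequality, there is a successful run in which the cheap layers carry at most an $\varepsilon$ fraction of the sum above. That run uses at least $(\frac12-\varepsilon)(1-\varepsilon)\sum_km_k^2\ln m_k$ shots. Let $\varepsilon\to0$. ∎

### 5.4 The Number of Updates

Algorithm 1 retunes the network at every shot. The usual counting argument for coin weighing shows that many updates are unavoidable.

**Lemma 5.1.** *Suppose a learner uses at most $S$ shots in $R$ batches. Before each batch it chooses one network, one arbitrary superposition and the length of the batch. Then success with probability $2/3$ requires $S+1\ge2^{(N-1)/R}$.*

*Proof.* Given the number of ones in a batch, their order is uniformly random whatever the target, so the learner can generate the order with its own coins. With the coins fixed, the output depends only on $R$ integers in $\{0,\dots,S\}$. The success probability on a random target is thus at most $(S+1)^R2^{-N}$. ∎

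With $O(n)$ batches the cost is therefore $2^{\Omega(2^n/n)}$, and a cost polynomial in $N$ requires $\Omega(N/\ln N)$ batches.

For the uniform state, $N$ batches already give the optimal order. Measure each of the $N$ parity networks $\lceil2N\ln(3N)\rceil$ times to estimate the Walsh coefficients of the $\pm1$-valued target. Then invert the transform and take signs. By Hoeffding's inequality, each value is wrong with probability at most $e^{-S/(2N^2)}\le1/(3N)$.

## 6 Conclusion

For a fixed, known superposition, the cost of exact learning from the read-out qubit is governed by the sum of the inverse weights and the entropy of their distribution. The doubly exponential cost in [1] can be reduced to $(\frac{\ln2}2+o(1))\,n4^n$ shots. No other single superposition or update rule improves this leading term.

The lower bounds concern the circuit of [1], with one oracle call per shot and an unmeasured input register. They do not cover amplitude amplification. Nor does Theorem 2.1 cover a free choice of input state at every shot, where the $N$ basis states suffice. We have not determined whether the same leading constant can be reached when the weights are unknown, as they would be in PAC learning.

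## A Proofs

We use Bernstein's inequality in the following form. A sum of independent centred variables, each bounded in absolute value by $c$ and with total variance at most $\sigma^2$, is at least $y>0$ with probability at most $\exp(-y^2/(2\sigma^2+2cy/3))$.

*Proof of Lemma 3.1.* For one shot, let $p_j=\Pr(Y=1\mid\xi(x)=j)$. Then $p_1-p_0=\sigma_xw_x$, and
$$
p_0,p_1\le p(g)+qw(U)+w_x\le V-2w_x .
$$
The variable $\sigma_x(\xi(x)-q)Y$ has mean $q(1-q)w_x$ and lies within $2$ of its mean. Its second moment is
$$
q(1-q)\big((1-q)p_1+qp_0\big)\le q(1-q)(V-2w_x).
$$
Apply Bernstein's inequality to the lower tail of $s$ independent copies, with $y=dsq(1-q)w_x$. Since $d\le2$, the denominator in the exponent is at most $2sq(1-q)V$. ∎

*Proof of Lemma 4.2.* Write $\Delta=\hat p-p=\hat b-b$, so that $|\Delta|\le\mu\le2m\theta$.

**Arbitrary networks.** For $y\ge0$ we have $y\ln y\le y(y-1)$ and $y(\ln y)^2\le(y-1)^2$. Apply these to the likelihood ratio and average under Bernoulli$(\hat p)$. Both $\mathbb E_Y\ell$ and $\mathbb E_Y\ell^2$ are then at most
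$$
\frac{\Delta^2}{\hat p(1-\hat p)}\le\frac{4m^2\theta^2}{\theta/2}=8m^2\theta .
$$

**The choice of $\kappa$.** Put
$$
z_x=\frac{u_xf(x)}{1-2\rho_x}-1,\qquad \zeta=\frac1\mu\sum_{x\in G}w_xz_x,\qquad \eta=\frac1{\ln m}.
$$
The $z_x$ are independent and centred, with $|z_x|\le3$ and variance $(4+o(1))\rho_x$. If $|\zeta|\le\eta$, let $\kappa(u)$ be a point of $K$ nearest to $1/(1+\zeta)$. Otherwise let $\kappa(u)=1$.

**The error in $\hat p$.** From now on $h$ is not close to $f$. Both $b$ and $\mu-b$ are then at least $m^\varepsilon\theta$, so
$$
v\ge m^\varepsilon\theta/2,\qquad \lambda v\ge\theta^2m^{3\varepsilon-1}/2. \tag{3}
$$
Let $e_x=h(x)f(x)$. Its weighted mean over $G$ is $\bar e=1-2b/\mu$, and $\sum_{x\in G}w_x(e_x-\bar e)^2=4v$. Define
$$
D=\frac12\sum_{x\in G}w_x(e_x-\bar e)z_x .
$$
Since $w_x\rho_x=\lambda$, we have $\mathbb E_uD^2=(4+o(1))\lambda v$.

The identity $h(x)u_x/(1-2\rho_x)=e_x(1+z_x)$ gives
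$$
\tilde b-b=-\kappa D+\frac{\mu\bar e}2\big(1-\kappa(1+\zeta)\big).
$$
The rescaling was chosen to make the last term negligible. Passing from $\tilde b$ to $\hat b$ cannot increase the distance to $b$, because $b\in[\theta,\mu-\theta]$. So when $|\zeta|\le\eta$,
$$
|\Delta|\le(1+o(1))|D|+\theta/m. \tag{4}
$$

Call $u$ good if $|\zeta|\le\eta$ and $|D|\le\eta v$. The terms of $\zeta$ are bounded by $6/m$. The terms of $D$ are bounded by $6\theta$, and its variance is at most $\theta v$ for large $m$. By Hoeffding's inequality, Bernstein's inequality and (3),
$$
\Pr(u\text{ is not good})\le2e^{-\eta^2m/72}+2e^{-\eta^2m^\varepsilon/12}=o(m^{-5}).
$$

**The two moments.** Let $\gamma=\min\{1,\ \hat p/p,\ (1-\hat p)/(1-p)\}$.

For good $u$, (3) and (4) give $|\Delta|=o(v)$. Lemma 4.1 gives $v\le p(1-p)$, so $\gamma=1-o(1)$.

For every $u$, we have $\hat b\ge\theta\ge b/(2m)$ and likewise $\mu-\hat b\ge(\mu-b)/(2m)$. Hence $\gamma\ge1/(2m)$ and $\Delta^2/\gamma^2\le16m^4\theta^2$.

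By (3), both $(\theta/m)^2$ and $m^4\theta^2\cdot o(m^{-5})$ are $o(\lambda v)$. Using (4) and the triangle inequality in $L^2$ on the good event, we obtain
$$
\mathbb E_u[\Delta^2/\gamma^2]\le(4+o(1))\lambda v. \tag{5}
$$

Every $y$ between $p$ and $\hat p$ satisfies $y\ge\gamma p$ and $1-y\ge\gamma(1-p)$. Therefore
$$
\mathbb E_Y\ell=\int_p^{\hat p}\frac{y-p}{y(1-y)}\,dy\le\frac{\Delta^2}{2\gamma^2p(1-p)},
$$
and, by the mean value theorem,
$$
\mathbb E_Y\ell^2\le\frac{\Delta^2}{\gamma^2p}+\frac{\Delta^2}{\gamma^2(1-p)}=\frac{\Delta^2}{\gamma^2p(1-p)} .
$$
Averaging over $u$ and applying (5) proves both bounds. ∎
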